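# Stability of the cumulative weighting flow: a short proof under sharp hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract** Cumulative weighting optimization evolves a probability measure on a compact solution space by reweighting the upper tails of the objective function. Lin and Marcus state that the limit set of the exact continuous-time dynamics, started from measures with positive mass on the optimizers, is compact and asymptotically stable in the Prohorov metric. We give a short proof based on one fact: the mass of every superlevel set solves the same scalar differential equation and never decreases. The proof covers every continuous objective. More generally, it covers every bounded measurable objective whose optimizers form a nonempty closed set and whose superlevel sets satisfy a separation condition. The original statement omits these two conditions. We show that both are necessary, so the theorem is obtained for exactly those objectives for which it is true.

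**Keywords** Stochastic optimization · Cumulative weighting · Asymptotic stability

## 1 Introduction

Model-based methods search for a global optimizer by updating a probability measure on the solution space; see Hu et al. [2] for a survey. In the cumulative weighting optimization (CWO) method of Lin and Marcus [1], the update applies a strictly concave function to the tail probabilities of the objective. Their main result [1, Theorem 6] says that the limit set of the continuous-time dynamics is compact and asymptotically stable. Its proof uses an existence theorem in a Banach space of measures, a sign decomposition of the weights, strict monotonicity of the expected objective value, and a generalized Lyapunov theorem [3]. The Lyapunov approach follows work on replicator dynamics for optimization by Wang [4].

We need none of these tools. If a superlevel set lies between two neighborhoods of the optimizers, then the mass that starts in the smaller neighborhood is a lower bound, at all times, for the mass in the larger one. This is Lyapunov stability.

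The theorem is asserted in [1] for every bounded measurable objective that attains its maximum, and in that generality it is false. We prove that compactness holds if and only if the set of optimizers is closed, and that stability holds if and only if superlevel sets can be placed as just described. Both conditions hold for continuous objectives. As in [1], initial measures must have mass on or near the optimizers, and mass may be distributed freely among solutions of equal value. The Monte Carlo result [1, Theorem 12] concerns a different dynamical system and is not treated here.

The scalar equation we use is not new. Lin and Marcus apply it to the top levels in their Theorems 2 and 7 to obtain convergence. The analysis of rank-based selection through cumulative proportions goes back to Goldberg and Deb [5] and Blickle and Thiele [6]. The flow of the equation is a concave distortion semigroup in the sense of Cherny and Filipović [7]. Placing level sets between neighborhoods is the classical device behind Lyapunov's method. Our contribution is to derive the whole stability theorem from the scalar equation and to find its exact hypotheses.

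Section 2 states the problem, and Sect. 3 treats the scalar equation. Section 4 proves the main theorem, extends it to isolated optimizers, and shows that its hypotheses are necessary.

## 2 Problem

Let $\mathbf X\subset\mathbf R^n$ be compact, and let $H:\mathbf X\to\mathbf R$ be a bounded Borel function to be maximized.

**Assumption 1** $H$ attains its maximum $y^*$, so that $\mathbf X^*:=\{H=y^*\}$ is nonempty.

For $A\subset\mathbf X$, let $A^\epsilon:=\{x\in\mathbf X\mid \operatorname{dist}(x,A)<\epsilon\}$, and write $N_\epsilon:=(\mathbf X^*)^\epsilon$. A *superlevel set* is a set of the form $\{H\ge y\}$ or $\{H>y\}$ with $y\in\mathbf R$.

**Definition 1** $H$ is *separating* if for every $\epsilon>0$ there are $\delta>0$ and a superlevel set $S$ such that
$$N_\delta\subset S\subset N_\epsilon. \tag{1}$$

In other words, solutions very near the optimizers are better than solutions far from them.

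**Proposition 1** *If $H$ is continuous, then $\mathbf X^*$ is closed and $H$ is separating.*

*Proof* Closedness is clear. If $N_\epsilon=\mathbf X$, take $S=\mathbf X$. Otherwise $H$ has a maximum $m<y^*$ on the compact set $\mathbf X\setminus N_\epsilon$. Then $S=\{H>m\}\subset N_\epsilon$ is open and contains the compact set $\mathbf X^*$, so it contains some $N_\delta$. □

## 3 Probability weighting functions

A *weighting function* is a non-decreasing Lipschitz map $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. For a probability measure $\mu$ on $\mathbf R$, let $g[\mu]$ be the probability measure determined by
$$g[\mu](J)=g(\mu(J)),\qquad J=[y,\infty),\ y\in\mathbf R. \tag{2}$$
Since $g$ is continuous, Eq. (2) also holds for $J=(y,\infty)$.

Assumption 1 and the following assumption, which combines Assumptions 2 and 3 of [1], hold throughout.

**Assumption 2** $w$ is a strictly concave, differentiable weighting function.

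Let $\varphi_t(p)$ be the solution of
$$\dot u=w(u)-u,\qquad u(0)=p\in[0,1]. \tag{3}$$
The right side is Lipschitz and vanishes at $0$ and $1$. Hence the solution is unique, stays in $[0,1]$, and exists for all $t\ge0$. Solutions do not cross and depend Lipschitz continuously on $p$, so each $\varphi_t$ is itself a weighting function.

**Lemma 1** *$\varphi_t(p)$ is non-decreasing in $t$, and it tends to $1$ if $p>0$. More precisely, for $0<p<1$,*
$$1-\varphi_t(p)\le(1-p)e^{-ct},\qquad c:=\frac{w(p)-p}{1-p}>0.$$

*Proof* The solutions with $p=0$ and $p=1$ are constant. The strictly concave function $w(u)-u$ vanishes at $0$ and $1$, so it is positive in between. Thus $u=\varphi_t(p)$ is non-decreasing and stays in $[p,1]$. On that interval $w(u)-u$ lies above its chord $c(1-u)$. Therefore $(1-u)e^{ct}$ is non-increasing. □

## 4 Convergence and stability analysis

### 4.1 General theory

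Let $\mathbb P_x$ be the set of Borel probability measures on $\mathbf X$. Write $D_x$ for the unit mass at $x$, and put $P^H:=P\circ H^{-1}$. A family $(P_t)_{t\ge0}$ in $\mathbb P_x$ is a *solution* of the CWO dynamics if
$$\frac{d}{dt}P_t^H(B)=w[P_t^H](B)-P_t^H(B)\qquad\text{for every Borel set }B\subset\mathbf R. \tag{4}$$
In [1, Eq. (7)], $P_t$ is recovered from $P_t^H$ by a kernel $\beta_t$ that distributes mass within each level set of $H$. Our definition allows every such kernel.

*Remark 1* In [1, Eq. (6)], the term $w[\mu](B)$ is written as $\int_B w'(\mu([y,\infty)))\,\mu(dy)$. The two expressions agree when $\mu$ has no atoms. At an atom, $w'$ must be read as the slope of the chord across the atom. This is how it is used in [1], in Eqs. (2) and (22) and in the proof of Theorem 2; ties are treated in the same way in [8, Definition 3]. The pointwise derivative would not conserve mass: for $w(p)=2p-p^2$ and a unit mass $\mu$, the integral is zero.

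The first theorem solves the dynamics.

**Theorem 1** *A family $(P_t)$ in $\mathbb P_x$ is a solution if and only if*
$$P_t(S)=\varphi_t(P_0(S))\qquad\text{for every superlevel set }S\text{ and every }t\ge0. \tag{5}$$
*Every $P_0\in\mathbb P_x$ is the initial point of a solution, and $P_t^H$ is uniquely determined by $P_0$.*

*Proof* Take $B$ in Eq. (4) to be an upper half-line. By Eq. (2), $P_t(S)$ solves Eq. (3), which gives Eq. (5). Equivalently, $P_t^H=\varphi_t[\mu]$ with $\mu:=P_0^H$.

For the converse, let $q(p):=\max\{y\mid\mu([y,\infty))\ge p\}$ for $0<p<1$. For every $C^1$ weighting function $g$,
$$g[\mu](B)=\int_0^1\mathbf 1_B(q(p))\,g'(p)\,dp, \tag{6}$$
because both sides are probability measures that give $[y,\infty)$ the mass $g(\mu([y,\infty)))$. A differentiable concave function is $C^1$. Hence $\varphi_t$ is $C^1$ in $p$, and $\partial_t\varphi_t'=(w\circ\varphi_t)'-\varphi_t'$ is jointly continuous, where primes denote derivatives in $p$. Differentiating Eq. (6) with $g=\varphi_t$ shows that $\varphi_t[\mu]$ satisfies Eq. (4).

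Finally, comparing Eq. (6) for $g=\varphi_t$ and for the identity shows that $\varphi_t[\mu]$ has a density $f_t$ with respect to $\mu$. Then $P_t(dx):=f_t(H(x))P_0(dx)$ is a solution starting at $P_0$. □

Following [1], put
$$\mathbb I:=\{P\in\mathbb P_x\mid P(\mathbf X^*)>0\},\qquad \mathbb P_{\mathbf X^*}:=\{P\in\mathbb P_x\mid P(\mathbf X^*)=1\}.$$

**Definition 2** For $\mathcal I\subset\mathbb P_x$, the *limit set* $\mathbb L[\mathcal I]$ consists of all $Q\in\mathbb P_x$ such that, for some solution with $P_0\in\mathcal I$ and some sequence $t_k\to\infty$, we have $P_{t_k}(A)\to Q(A)$ for every Borel set $A$.

**Theorem 2** *If $P_0\in\mathbb I$, then $P_t(\mathbf X^*)\to1$ monotonically and exponentially fast. Moreover, $\mathbb L[\mathbb I]=\mathbb P_{\mathbf X^*}$.*

*Proof* Since $\mathbf X^*$ is a superlevel set, Eq. (5) and Lemma 1 give the first claim, and hence $\mathbb L[\mathbb I]\subset\mathbb P_{\mathbf X^*}$. Conversely, every element of $\mathbb P_{\mathbf X^*}$ belongs to $\mathbb I$ and is a constant solution. □

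The Prohorov distance $d(P,Q)$ is the infimum of all $\epsilon>0$ such that $P(A)\le Q(A^\epsilon)+\epsilon$ and $Q(A)\le P(A^\epsilon)+\epsilon$ for every Borel set $A$. It metrizes weak convergence, and the probability measures on a compact metric space form a compact set [9].

**Definition 3** A set $\mathcal L\subset\mathbb P_x$ is *Lyapunov stable* for initial points in $\mathcal I$ if, for every $\epsilon>0$, there is $\delta>0$ such that every solution with $P_0\in\mathcal I$ and $d(P_0,\mathcal L)<\delta$ satisfies $d(P_t,\mathcal L)<\epsilon$ for all $t\ge0$. It is *asymptotically stable* if, in addition, there is $\delta>0$ such that all these solutions satisfy $d(P_t,\mathcal L)\to0$.

The restriction on initial points is imposed in [1] after its Definition 3, and it cannot be dropped. For $H(x)=1-x$ on $[0,1]$, each $D_x$ is a constant solution at distance $x$ from $\mathbb P_{\mathbf X^*}$.

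**Lemma 2** *For $P\in\mathbb P_x$ and $\epsilon>0$,*
$$d(P,\mathbb P_{\mathbf X^*})<\epsilon\ \Longrightarrow\ P(N_\epsilon)\ge1-\epsilon\ \Longrightarrow\ d(P,\mathbb P_{\mathbf X^*})\le\epsilon.$$

*Proof* For the first implication, take $A=\mathbf X^*$ in the definition of $d$. For the second, fix a sequence $(a_j)$ in $\mathbf X^*$ that is dense in $\mathbf X^*$. Let $\pi(x)$ be the first $a_j$ with $\|x-a_j\|<\epsilon$ if $x\in N_\epsilon$, and let $\pi(x)=a_1$ otherwise. The Borel map $\pi$ moves points by less than $\epsilon$ outside a set of $P$-mass at most $\epsilon$. Thus $Q:=P\circ\pi^{-1}\in\mathbb P_{\mathbf X^*}$ satisfies $d(P,Q)\le\epsilon$. □

We can now prove the main theorem.

**Theorem 3** *The following claims hold.*

1. *If $\mathbf X^*$ is closed, then $\mathbb L[\mathbb I]$ is compact.*
2. *Every solution with $P_0\in\mathbb I$ satisfies $d(P_t,\mathbb L[\mathbb I])\to0$.*
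3. *If $H$ is separating, then $\mathbb L[\mathbb I]$ is asymptotically stable for initial points in $\mathbb I$.*

*In particular, $\mathbb L[\mathbb I]$ is compact and asymptotically stable whenever $H$ is continuous.*

*Proof* By Theorem 2, $\mathbb L[\mathbb I]=\mathbb P_{\mathbf X^*}$. If $\mathbf X^*$ is closed, this is the set of probability measures on a compact space, which proves the first claim. The second follows from Lemma 2, because $P_t(N_\epsilon)\ge P_t(\mathbf X^*)\to1$ for every $\epsilon>0$.

For the third, fix $\epsilon>0$ and choose $\delta\le\epsilon$ and $S$ as in Eq. (1). By Eq. (5) and Lemma 1, the mass of $S$ never decreases. So if $d(P_0,\mathbb P_{\mathbf X^*})<\delta$, Lemma 2 gives
$$P_t(N_\epsilon)\ \ge\ P_t(S)\ \ge\ P_0(S)\ \ge\ P_0(N_\delta)\ \ge\ 1-\delta\ \ge\ 1-\epsilon. \tag{7}$$
By Lemma 2 again, $d(P_t,\mathbb P_{\mathbf X^*})\le\epsilon$ for all $t\ge0$. Since $\epsilon$ is arbitrary, this is Lyapunov stability, and the second claim makes it asymptotic. The last statement follows from Proposition 1. □

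### 4.2 Isolated optimizers

A measure with a density gives no mass to an isolated optimizer. To cover this case, Lin and Marcus enlarge $\mathbb I$ to the set $\tilde{\mathbb I}$ of measures whose support meets $\mathbf X^*$, and assume continuity at the optimizers [1, Theorem 11]. The same argument applies.

**Theorem 4** *Suppose that $H$ is continuous at every point of $\mathbf X^*$. Then $\mathbb L[\tilde{\mathbb I}]=\mathbb P_{\mathbf X^*}$. This set is compact if $\mathbf X^*$ is closed. If $H$ is separating, it is asymptotically stable for initial points in $\tilde{\mathbb I}$ and attracts every solution starting there.*

*Proof* Let $P_0\in\tilde{\mathbb I}$. For $y<y^*$, the set $\{H>y\}$ is a neighborhood of every optimizer. It therefore has positive initial mass, and its mass tends to $1$. Every $Q\in\mathbb L[\tilde{\mathbb I}]$ thus has $Q(H>y)=1$ for all $y<y^*$, that is, $Q\in\mathbb P_{\mathbf X^*}$. The reverse inclusion follows from $\mathbb I\subset\tilde{\mathbb I}$.

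Compactness was proved above, and Eq. (7) holds for any initial point. Finally, for $\delta$ and $S$ as in Eq. (1), we have $P_0(S)\ge P_0(N_\delta)>0$. Hence $P_t(N_\epsilon)\ge P_t(S)\to1$, and Lemma 2 gives attraction. □

### 4.3 Necessity of the hypotheses

This subsection is not needed for the preceding proofs. It shows that Theorems 3 and 4 omit no objective for which their conclusions hold.

**Theorem 5** *If $\mathbf X^*$ is not closed, then $\mathbb P_{\mathbf X^*}$ is not compact. If $H$ is not separating, then $\mathbb P_{\mathbf X^*}$ is not Lyapunov stable, even for initial points in $\mathbb I$.*

*Proof* If $x_k\in\mathbf X^*$ and $x_k\to x\notin\mathbf X^*$, then $D_{x_k}\to D_x\notin\mathbb P_{\mathbf X^*}$. This proves the first claim.

For the second, fix $\epsilon<1/2$ for which Eq. (1) cannot be satisfied, and let $0<\delta<\epsilon$. The set $\bigcup_{x\in N_\delta}\{H\ge H(x)\}$ is a superlevel set containing $N_\delta$, so it is not contained in $N_\epsilon$. Hence there are $x\in N_\delta$ and $z\notin N_\epsilon$ with $H(x)\le H(z)<y^*$. For $x^*\in\mathbf X^*$ and $0<b<\delta$, put
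$$P_t:=(1-\varphi_t(\delta))\,D_x+(\varphi_t(\delta)-\varphi_t(b))\,D_z+\varphi_t(b)\,D_{x^*}.$$
The mass of any superlevel set is one of the functions $0$, $\varphi_t(b)$, $\varphi_t(\delta)$, $1$. So Eq. (5) holds and $(P_t)$ is a solution. Also $P_0\in\mathbb I$, and $d(P_0,\mathbb P_{\mathbf X^*})\le\delta$ by Lemma 2.

Choose $t$ with $\varphi_t(\delta)>3/4$, and then choose $b$ so small that $\varphi_t(b)<1/4$. Then $P_t(\{z\})>1/2$, so $P_t(N_\epsilon)<1-\epsilon$. Lemma 2 gives $d(P_t,\mathbb P_{\mathbf X^*})\ge\epsilon$, although $\delta$ was arbitrarily small. □

*Example 1* Each of the following objectives satisfies the standing assumptions of [1].

1. Let $H=\mathbf 1_{(0,1]}$ on $[0,1]$. Then $\mathbf X^*=(0,1]$, and the limit set is not compact.
2. On $[0,2]$, let $H(0)=3$ and $H(x)=x$ for $x>0$. Every superlevel set containing some $N_\delta$ contains the point $2$, so the limit set $\{D_0\}$ is unstable. Since $H$ is injective, the choice of $\beta_t$ plays no role.
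3. On $[0,1]$, let $H(x)=|1-2x|$ for $x<1$ and $H(1)=0$. This function is continuous at its only optimizer, $0$. However, every superlevel set containing some $N_\delta$ contains points arbitrarily near $1$. Thus the extra assumption in [1, Theorem 11] does not restore stability.

The proof in [1] does not apply to these examples because it needs $\mathbb P_{\mathbf X^*}$ to be closed and the Lyapunov function $y^*-\int H\,dP$ to be continuous for $d$. Measurability of $H$ guarantees neither.

*Remark 2* Two forms of stability do hold for every bounded Borel $H$ that attains its maximum. First, Theorem 3 applied to the identity function on $[\inf H,y^*]$ shows that the laws $P_t^H$, for $P_0\in\mathbb I$, have the compact and asymptotically stable limit set $\{D_{y^*}\}$. Second, in the total variation metric $\sup_A|P(A)-Q(A)|$, the distance from $P\in\mathbb I$ to $\mathbb P_{\mathbf X^*}$ is $1-P(\mathbf X^*)$, attained at $Q=P(\,\cdot\mid\mathbf X^*)$. Theorem 2 therefore gives asymptotic stability in that metric.

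## 5 Conclusion

Under the exact CWO dynamics, the mass of every superlevel set follows one scalar flow. For initial measures with positive mass on the optimizers, this gives exponential convergence and identifies the limit set, and Eq. (7) gives stability for separating objectives. The limit set is compact exactly when the optimizers form a closed set, and it is asymptotically stable in the Prohorov metric exactly when the objective is separating. Continuous objectives have both properties.
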